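# Random features and missing Hermite coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A random features model with Gaussian weights and Gaussian inputs in dimension $D$ is expected to learn a random multilinear form of degree $\ell$ at size $D^\ell$ if the Hermite coefficient $\mu_\ell$ of its activation is nonzero, and never otherwise. We show that the second half of this rule is false, and we find the exact cost of a missing coefficient. Fix a non-polynomial activation of polynomial growth, and let $\mu_{\ell+2j}$ be the first nonzero term of $\mu_\ell,\mu_{\ell+2},\dots$ At width $o(D^{\ell+j})$, no choice of readout weights gives an output correlated with the form. At width $\gg D^{\ell+j}$, the form can be approximated with vanishing error. We obtain the corresponding exponent for every mode of the Laguerre–harmonic basis, from the pattern of zeros of a sequence of Hankel determinants. When width and sample size are polynomially separated and the smaller is of order $D^K$, we also derive the limiting test error of ridge regression, provided that $K$ is not an integer or $\mu_K=0$.

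## 1 Introduction

The random features model (RFM) [2] is a one-hidden-layer network in which only the readout is trained. When its width $N$ and the number of samples $P$ grow as powers of the input dimension $D$, its test error decreases in steps, one for each polynomial degree.

Aguirre-López, Franz and Pastore [1] describe these steps for Gaussian weights and inputs by a replica calculation. They replace the network with a noisy polynomial student, whose degree-$\ell$ term is proportional to the Hermite coefficient $\mu_\ell$ of the activation. They conclude that degree $\ell$ cannot be learned when $\mu_\ell=0$, and they support this with a ReLU student that fails on a cubic teacher.

That mapping sets the norms of the rescaled weight vectors to 1. The actual norms fluctuate on the scale $D^{-1/2}$. In the present work we keep these fluctuations, which at polynomial sizes change the staircase at leading order. For every non-polynomial activation of polynomial growth, we prove the following.

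- **A missing coefficient delays its step.** If $\mu_{\ell+2j}$ is the first nonzero term of $\mu_\ell,\mu_{\ell+2},\dots$, the degree-$\ell$ teacher can be approximated at width $\gg D^{\ell+j}$. It cannot be approximated at width $o(D^{\ell+j})$, whatever the loss and the amount of data.
- **Hankel determinants place all the steps.** Every mode of harmonic degree $\ell$ and radial degree $i$ has a sharp exponent $\kappa(\ell,i)$, possibly infinite. It can be larger or smaller than the degree $\ell+2i$ of the mode, but these deviations obey a sum rule.
- **Ridge regression attains these exponents.** Suppose that $N$ and $P$ are polynomially separated and that $\min(N,P)\asymp D^K$. For non-integer $K$, the predictor is asymptotically the projection of the target on the modes with $\kappa<K$. For integer $K$ with $\mu_K=0$, we compute the learning curve across the step.

For example, the activation $\operatorname{sgn}(t)\mathbf 1_{|t|>1}$ has $\mu_3=0$, like ReLU, yet it learns the cubic teacher at size $D^4$. ReLU fails for a stronger reason: its odd part is linear.

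### 1.1 Related works

The rigorous staircase is due to Ghorbani, Mei, Misiakiewicz and Montanari [3], for spherical data and non-degenerate activations. Mei, Misiakiewicz and Montanari [4] gave a general theorem that takes the kernel spectrum, and conditions on its eigenfunctions, as input. Our Section 6 follows their strategy of separating low modes from a part that acts as a ridge. Hu, Lu and Misiakiewicz [5] treated the critical scalings on the sphere. Wen et al. [6] studied Gaussian inputs in the quadratic regime, with unit-norm weights.

Norm fluctuations have been noticed before in three settings.

- In the proportional regime with $\mu_0=0$, they produce low-rank terms governed by $\mu_2$ [7, Lemma 11] and outlier eigenvalues [8]. This is the case $\ell=0$, $j=1$ of our spectral theorem.
- Joshi et al. [9] showed that in Gaussian single-index models the input norm transfers signal from a high Hermite degree to lower harmonics of the same parity. The same mechanism underlies our exponent $\ell+j$.
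- Kaushik, Romberg and Muthukumar [11] approximate inner-product kernel matrices on Gaussian data through a polar decomposition, and they refine the degree barrier of [10]. Lemma 7(i) below is a statement of that type.

The radial problem resembles the flat limit of kernel matrices [12, 13], where nonsingular Wronskians give eigenvalue orders $0,2,4,\dots$ The block structure that we use for singular Hankel minors is classical in Padé theory [14]. To our knowledge, the exponents $\kappa(\ell,i)$ for a general activation, and the thresholds and learning curves that follow from them, are new.

## 2 The model

The input $x$ and the weight vectors $F_1,\dots,F_N$ are independent standard Gaussian vectors in $\mathbb R^D$. Norms and scalar products of functions refer to this Gaussian measure. The activation $\sigma$ is fixed, measurable, not almost everywhere equal to a polynomial, and satisfies $|\sigma(t)|\le C(1+|t|)^p$. The student is

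$$
\lambda(x;w)=\frac1{\sqrt N}\sum_{r=1}^N w_r\,\sigma_{F_r}(x),\qquad \sigma_z(x)=\sigma\!\left(\frac{z\cdot x}{\sqrt D}\right).
$$

The training pairs $(x^m,y^m)_{m\le P}$ are i.i.d. and independent of $F$. We assume $\mathbb Ey^4\le C$ and write $f(x)=\mathbb E[y|x]$. For fixed $\zeta>0$, the ridge predictor $\lambda^\star$ minimizes

$$
\sum_m\big(y^m-\lambda(x^m;w)\big)^2+\zeta|w|^2 ,
$$

and $\epsilon_g=\|f-\lambda^\star\|^2$ is its test error above the noise level.

Throughout, $D\to\infty$ and $N,P\le D^C$. Limits of random quantities hold in probability. Constants may depend on $\sigma$, $\zeta$ and fixed indices.

The teacher of [1] is

$$
\nu=\sum_{\ell=1}^B\tau_\ell\nu_\ell,\qquad \nu_\ell(x)=\binom D\ell^{-1/2}\sum_{|S|=\ell}\theta_S\prod_{\alpha\in S}x_\alpha ,
$$

with i.i.d. standard Gaussian $\theta_S$, on which we condition.

### 2.1 Radial modes

Write a point as $z=\sqrt D\,e^u\omega$ with $|\omega|=1$, and put $a=\sqrt{2D}\,u$. For Gaussian $z$, the variables $u$ and $\omega$ are independent, and

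$$
\mathbb Ee^{tu}=(2/D)^{t/2}\,\Gamma\!\left(\tfrac{D+t}2\right)\big/\Gamma\!\left(\tfrac D2\right).
$$

Hence $\mathbb Ee^{ta}\to e^{t^2/2}$ for every real $t$. In particular, $W=e^{(p+1)|a|}$ has bounded moments of every order. Also, polynomially many independent points all satisfy $|u|\le D^{-1/3}$ with probability tending to 1.

Let $Y$ be a homogeneous harmonic polynomial of degree $\ell$ with $\mathbb EY(\omega)^2=1$. Using the Wick ordering ${:}\cdot{:}=e^{-\nabla^2/2}$, set

$$
h_{Y,i}=\frac{{:}\,|x|^{2i}Y(x)\,{:}}{\sqrt{c_{\ell,i}}},\qquad c_{\ell,i}=2^i\,i!\prod_{k=0}^{\ell+i-1}(D+2k).
$$

This is $Y$ times a Laguerre polynomial in $|x|^2$, and it has Hermite degree $\ell+2i$. As $Y$ ranges over orthonormal bases, these functions form the standard Laguerre–harmonic orthonormal basis of $L^2$.

Let $V_{\ell,i}$ be their span at fixed $(\ell,i)$. Its dimension is $B_\ell\sim D^\ell/\ell!$. Multilinear forms are harmonic, so $\nu_\ell\in V_{\ell,0}$.

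### 2.2 Exponents

For $G\sim\mathcal N(0,1)$, define the dilated Hermite coefficients

$$
\mu_k(u)=\mathbb E[\sigma(e^uG)\mathrm{He}_k(G)],\qquad \mu_k=\mu_k(0).
$$

Moving $e^u$ into the Gaussian density shows that they are real-analytic and satisfy

$$
\mu_k'(u)=k\mu_k(u)+\mu_{k+2}(u). \tag{1}
$$

Each of their derivatives is therefore $O(e^{p|u|})$.

Fix $\ell$ and consider the Hankel determinants

$$
\Delta_{\ell,s}=\det\big(\mu_\ell^{(b+b')}(0)\big)_{0\le b,b'<s},\qquad \Delta_{\ell,0}=1 .
$$

For instance, $\Delta_{\ell,1}=\mu_\ell$ and $\Delta_{\ell,2}=\mu_\ell(2\mu_{\ell+2}+\mu_{\ell+4})-\mu_{\ell+2}^2$.

Call $s$ *normal* if $\Delta_{\ell,s}\ne0$. Consecutive normal indices $s<s'$ delimit a *block* $J=[s,s')$. If $s$ is the last normal index, we take $s'=\infty$. Define

$$
\boxed{\ \kappa(\ell,i)=\ell+s+s'-1\quad\text{for } s\le i<s'.\ } \tag{2}
$$

If no determinant vanishes, then $\kappa(\ell,i)=\ell+2i$. In all cases $\kappa(\ell,i)\ge\ell+i$, and $\kappa$ increases strictly from one block to the next.

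**Lemma 1.** *For each block $[s,s')$ there is a unique monic polynomial $q_s$ of degree $s$ such that $q_s(\partial_u)\mu_\ell(u)$ vanishes to order at least $s$ at $u=0$. It vanishes to order exactly $s'-1$ if $s'<\infty$, and identically otherwise.*

The proof is in Appendix A. For a finite block $J$, put $d=s+s'-1$ and $\beta=\partial_u^{s'-1}q_s(\partial_u)\mu_\ell(0)\neq0$. Define matrices indexed by $J$:

$$
A_J=2^{-d}\beta^2M^2,\qquad M_{ii'}=\frac{g_{d-i-i'}}{\sqrt{i!\,i'!}},\qquad \sum_kg_kt^k=e^{t^2/2}, \tag{3}
$$

with $g_k=0$ for $k<0$. The matrix $M$ is anti-triangular with nonzero antidiagonal, so $A_J$ is positive definite.

By (1), the first nonzero derivative of $\mu_\ell(u)$ at 0 has order $j_\ell=\min\{j:\mu_{\ell+2j}\ne0\}$, and its value is $\mu_{\ell+2j_\ell}$. The first block is therefore $[0,j_\ell+1)$, and

$$
\kappa(\ell,0)=\ell+j_\ell,\qquad \beta=\mu_{\ell+2j_\ell}. \tag{4}
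$$

This exponent is infinite exactly when the part of $\sigma$ with the parity of $\ell$ is a polynomial of degree less than $\ell$.

## 3 Generalization error

The first result shows that $\kappa$ is a sharp threshold.

**Theorem 2.** *Let $h\in V_{\ell,i}$ have unit norm and be independent of $F$, and let $\kappa=\kappa(\ell,i)$. If $\kappa=\infty$, the conditions $o(D^\kappa)$ below are void.*

*(a) If $N=o(D^\kappa)$, then $\displaystyle\sup_{w\ne0}\frac{|\langle h,\lambda(\cdot\,;w)\rangle|}{\|\lambda(\cdot\,;w)\|}\to0$.*

*(b) If $\kappa<\infty$ and $N/D^\kappa\to\infty$, then $\min_w\|h-\lambda(\cdot\,;w)\|\to0$.*

*(c) Let $P=o(D^\kappa)$ and $N\ge D^\delta P$ for a fixed $\delta>0$. For any labels and any loss $\mathcal L$, every minimizer of $\sum_m\mathcal L(y^m,\lambda(x^m;w))+\zeta|w|^2$ satisfies*

$$
|\langle h,\lambda\rangle|\le o(1)\Big(\|\lambda\|+\Big[\frac1P\sum_m\lambda(x^m)^2\Big]^{1/2}\Big).
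$$

The second result gives the error of ridge regression. For $K,\alpha,c>0$, define an operator $R_c$ on $L^2$ as follows:

- it is $0$ on the modes with $\kappa<K$;
- it is the identity on the modes with $\kappa>K$;
- on a block $J$ with $\kappa=K$, it is $(1+\alpha A_J/c)^{-1}$, acting on the radial index.

**Theorem 3.** *Let $n=\min(N,P)$. Assume that $n/D^K\to\alpha\in(0,\infty)$ with $K>0$, and that $\max(N,P)\ge D^\delta n$ for a fixed $\delta>0$. Assume also that $K$ is not an integer, or that $\mu_K=0$. Put $\gamma=\sum_{k>K}\mu_k^2/k!$. Then*

$$
\epsilon_g=o(1)+\begin{cases}\langle f,R_\gamma f\rangle& \text{if } N<P,\\[2pt] \|R_{\gamma+\zeta}f\|^2&\text{if } P<N.\end{cases}
$$

*If $K$ is not an integer, $\lambda^\star$ is within $o(1)$ in $L^2$ of the projection of $f$ on $\bigoplus_{\kappa(\ell,i)<K}V_{\ell,i}$.*

For the teacher of [1], this takes a simple form.

**Corollary 4.** *Assume the scalings of Theorem 3.*

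*(i) Let $f=\nu$. The limit of $\epsilon_g$ is a sum over the degrees $\ell$. Degree $\ell$ contributes $0$ if $\ell+j_\ell<K$, and $\tau_\ell^2$ if $\ell+j_\ell>K$. If $j_\ell=1$ and $K=\ell+1$, it contributes*

$$
\tau_\ell^2\Big(1+\frac{\alpha\mu_{\ell+2}^2}{2\gamma}\Big)^{-1}\ \text{ if }N<P,\qquad \tau_\ell^2\Big(1+\frac{\alpha\mu_{\ell+2}^2}{2(\gamma+\zeta)}\Big)^{-2}\ \text{ if }P<N .
$$

*(ii) Let $y=\operatorname{sgn}\nu_\ell(x)$, and let $K$ be a non-integer with $\ell+j_\ell<K<3\ell$. Then the classification error of $\operatorname{sgn}\lambda^\star$ tends to 0.*

Part (i) follows from Theorem 3 and (4), because $\|\nu_\ell\|\to1$ and $M^2=1$ on the block $[0,2)$. Part (ii) is proved in Appendix C.

## 4 Kernel spectrum and radial modes

Let $(Th)(z)=\langle\sigma_z,h\rangle$. Since $\sigma_z(x)=\sigma_x(z)$, the operator $T$ is self-adjoint. Its square has kernel $\langle\sigma_z,\sigma_{z'}\rangle$ and bounded trace. Evaluated on the weights, this kernel is the feature covariance of [1]. Evaluated on the inputs, it is the infinite-width kernel.

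For a homogeneous polynomial $H$ of degree $k$, we have $\mathbb E[{:}H(x){:}\mid\omega\cdot x]=H(\omega)\mathrm{He}_k(\omega\cdot x)$. This gives the exact identity

$$
(Th_{Y,i})(z)=Y(\omega)\,\frac{\mu_{\ell+2i}(u)}{\sqrt{c_{\ell,i}}}. \tag{5}
$$

Thus $T$ preserves the span of $(h_{Y,i})_{i\ge0}$. It acts there by an operator $T_\ell$ that does not depend on $Y$. We identify this span with functions of $u$, and we write $e_i$ for $h_{Y,i}$ and $c_i$ for $c_{\ell,i}$. By (1),

$$
T_\ell e_i=\frac{\pi_i(\partial_u)\mu_\ell}{\sqrt{c_i}},\qquad \pi_i(t)=\prod_{k<i}(t-\ell-2k). \tag{6}
$$

We need two tail bounds. Each eigenvalue of $T_\ell$ occurs $B_\ell$ times in $T$, and $B_\ell$ is nondecreasing in $\ell$. The trace bound therefore gives

$$
\big\|T^2|_{\ell>k}\big\|\le CD^{-k-1}. \tag{7}
$$

Next, the ratio of consecutive terms of the sequence $(\ell+2i)!/c_i$ is

$$
\frac{(\ell+2i+1)(\ell+2i+2)}{(2i+2)(D+2\ell+2i)},
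$$

which is at most 1 when $D>\ell^2$. Parseval's identity for $\sigma(e^u\,\cdot)$ then gives, for fixed $\ell$ and $I$,

$$
\sum_{i\ge I}\frac{\mu_{\ell+2i}(u)^2}{c_i}\le CD^{-\ell-I}e^{2p|u|}. \tag{8}
$$

**Theorem 5.** *Fix $\ell$, and order the eigenvalues $\eta_{\ell,0},\eta_{\ell,1},\dots$ of $T_\ell$ by decreasing modulus. Then*

$$
\eta_{\ell,i}^2\asymp D^{-\kappa(\ell,i)},
$$

*with $\eta_{\ell,i}=0$ if $\kappa(\ell,i)=\infty$. For a finite block $J$ with exponent $\kappa$, let $Q_J$ be the spectral projection for the eigenvalues indexed by $J$. In operator norm, $Q_J$ converges to the projection on $\operatorname{span}\{e_i:i\in J\}$, and $D^\kappa T_\ell^2Q_J\to A_J$.*

*Proof.* **Change of basis.** For $i$ in a block $[s,s')$, expand the monic polynomial $t^{i-s}q_s(t)$ as $\sum_{k\le i}b_{ik}\pi_k(t)$. The coefficients do not depend on $D$, and $b_{ii}=1$. Set

$$
e_i'=\sum_{k\le i}b_{ik}\sqrt{c_k/c_i}\;e_k=e_i+O(D^{-1/2}). \tag{9}
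$$

By (6), $T_\ell e_i'=c_i^{-1/2}\,\partial_u^{i-s}q_s(\partial_u)\mu_\ell$.

If $s'=\infty$, this vanishes for all $i\ge s$ by Lemma 1, so $T_\ell$ has rank at most $s$.

If $s'<\infty$, it vanishes to order exactly $d-i$ at $u=0$. Apply Taylor's formula with $u=a/\sqrt{2D}$ and $c_i\sim2^ii!D^{\ell+i}$. We get, in $L^2$,

$$
D^{\kappa(\ell,i)/2}\,T_\ell e_i'=2^{-d/2}\beta\,\frac{a^{d-i}}{\sqrt{i!}\,(d-i)!}+o(1). \tag{10}
$$

The key point is that $i\mapsto d-i$ reverses the block $[s,s')$. The monomials in (10), taken over all finite blocks, therefore have distinct degrees.

**Eigenvalues.** Fix a finite block $J=[s,s')$ with exponent $\kappa=\ell+d$. Let $E$ send $e_i$ to $e_i'$ for $i\le d$ and fix the other $e_i$. Then $\|E-1\|\to0$.

The vectors (10) with $i<s'$ are, up to $o(1)$, nonzero multiples of $1,a,\dots,a^{s'-1}$ in some order. Their Gram matrix converges to a positive definite one. Hence $T_\ell E$, restricted to the first $s'$ coordinates, has singular values $\asymp D^{-\kappa(\ell,i)/2}$ for $i<s'$.

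On the remaining coordinates, $T_\ell E$ has norm $O(D^{-(\kappa+1)/2})$. This follows from the change of basis for $s'\le i\le d$, and from (8) for $i>d$. Weyl's inequalities now give the stated orders for $i<s'$, as well as $|\eta_{\ell,s'}|=O(D^{-(\kappa+1)/2})$.

**Eigenspaces.** Let $Q_k$ project on the first $k$ eigenvectors. For a unit vector $v\in\operatorname{span}\{e_i:i\ge s'\}$,

$$
\|Q_{s'}Ev\|\le\frac{\|T_\ell Ev\|}{|\eta_{\ell,s'-1}|}\to0 .
$$

So $Q_{s'}$ converges to the projection on the first $s'$ coordinates, which has the same rank. The same holds for $Q_s$, and $Q_J=Q_{s'}-Q_s$.

**Constants.** Let $v=\sum_{i\in J}v_ie_i$ be a unit vector. The preceding estimates give

$$
\|T_\ell Q_Jv\|=\|T_\ell(1-Q_s)Ev\|+o(D^{-\kappa/2})
=\operatorname{dist}\big(T_\ell Ev,\operatorname{ran}T_\ell Q_s\big)+o(D^{-\kappa/2}).
$$

For $i<s$ we have $\|T_\ell(1-Q_s)e_i'\|=o(\|T_\ell e_i'\|)$. By (10), the $s$-dimensional space $\operatorname{ran}T_\ell Q_s$ therefore approaches the polynomials in $a$ of degree less than $s$.

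To compute the distance, insert $a^k/k!=\sum_lg_{k-l}\mathrm{He}_l(a)/l!$ in (10) and discard the terms with $l<s$. Since $a$ is asymptotically standard Gaussian,

$$
D^\kappa\|T_\ell Q_Jv\|^2\to2^{-d}\beta^2|Mv|^2 .\qquad\square
$$

Under the scaling $n/D^K\to\alpha$, Theorem 5 and (7) imply

$$
\big\|(1+nT^2/c)^{-1}-R_c\big\|\to0. \tag{11}
$$

We also need a pointwise bound, proved in Appendix B.

**Lemma 6.** *For fixed $\ell$ and $I\geq1$, and every $v$,*

$$
|(T_\ell v)(u)|\le C\big(\|T_\ell v\|+D^{-I/2}\|v\|\big)W .
$$

*In particular, a normalized eigenfunction of $T_\ell$ in a fixed finite block is bounded by $CW$.*

## 5 Kernel matrices at polynomial size

We use two published results.

**(R)** [15, Theorem 5.48]. Let $X_1,\dots,X_n$ be i.i.d. vectors with second moment $\Sigma$ and empirical second moment $\hat\Sigma$. Then

$$
\mathbb E\|\hat\Sigma-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\rho}+\rho\big),\qquad \rho=\frac{\log(2n)}n\,\mathbb E\max_r|X_r|^2 .
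$$

The bound is dimension-free, so it extends to separable Hilbert spaces. We write $|X|^2\prec b$ if every $L^q$ norm of $|X|^2$ is $O(b)$. For $n\le D^C$, this gives $\rho\le bD^{o(1)}/n$.

**(G)** [3, Proposition 3]. Let $\mathcal G_\ell$ be the Gegenbauer polynomial with $\mathcal G_\ell(1)=1$. Take $n\le D^{\ell-\delta}$ independent uniform unit vectors $\omega_r$. Then the matrix $\mathbf G_\ell=(\mathcal G_\ell(\omega_r\cdot\omega_{r'}))$ satisfies $\mathbb E\|\mathbf G_\ell-1\|\to0$.

Let $z_1,\dots,z_n$ be independent standard Gaussian points. Let $\mathcal K$ be the Gram matrix of the functions $\sigma_{z_r}$.

For given $K$, let $\Pi$ be the spectral projection of $T$ for the eigenvalues with $\kappa\le K$. Denote its orthonormal eigenfunctions by $\psi_k$ and its eigenvalues by $\eta=\operatorname{diag}(\eta_k)$. Put $\xi(z)=(\psi_k(z))_k$, and let $\Psi$ have rows $\xi(z_r)$. Finally, let $\mathcal K^\perp$ be the Gram matrix of the functions $(1-\Pi)\sigma_{z_r}$. Theorem 5 and (7) give

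$$
\|T^2(1-\Pi)\|\le CD^{-\lfloor K\rfloor-1}. \tag{12}
$$

**Lemma 7.** *Let $\gamma=\sum_{k>K}\mu_k^2/k!$, which is positive since $\sigma$ is not a polynomial.*

*(i) If $n\le CD^K$, then $\mathcal K\succeq\gamma/2$ with probability tending to 1.*

*(ii) Suppose $n\asymp D^K$, and that $K>0$ is not an integer or $\mu_K=0$. Then $|\xi|^2\prec D^{\lceil K\rceil-1}$, and*

$$
\|\Psi^\top\Psi/n-1\|\to0,\qquad\|\mathcal K^\perp-\gamma\|\to0 .
$$

*Proof.* (i) By (5) and the addition theorem, $\mathcal K=\sum_\ell\mathcal K_\ell$. Here $\mathcal K_\ell$ is the entrywise product of $\mathbf G_\ell$ with the positive semidefinite matrix

$$
\Big(B_\ell\sum_i\mu_{\ell+2i}(u_r)\,\mu_{\ell+2i}(u_{r'})/c_{\ell,i}\Big)_{r,r'} .
$$

On the event $\max_r|u_r|\le D^{-1/3}$, the diagonal of this matrix is bounded. For each fixed $\ell>K$, Schur's inequality and (G) show that the off-diagonal part of $\mathcal K_\ell$ tends to 0 in norm.

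For $\ell_0=\lceil2K\rceil$, an off-diagonal entry of $\sum_{\ell>\ell_0}\mathcal K_\ell$ has second moment $\operatorname{Tr}T^4|_{\ell>\ell_0}$. By (7), this is $O(D^{-\ell_0-1})$. The off-diagonal part of this sum therefore tends to 0 in Frobenius norm.

By (8) with $I=1$, the diagonal entries of $\sum_{\ell>K}\mathcal K_\ell$ equal

$$
\mathbb E\,\sigma(e^{u_r}G)^2-\sum_{\ell\le K}\mu_\ell(u_r)^2/\ell!+o(1)=\gamma+o(1),
$$

uniformly in $r$. Thus $\|\sum_{\ell>K}\mathcal K_\ell-\gamma\|\to0$. The remaining $\mathcal K_\ell$ are positive semidefinite, which proves (i).

(ii) Every mode with $\kappa\le K$ has $\ell<K$. For integer $K$, this uses $\mu_K=0$ and (4). The addition theorem and Lemma 6 give $|\xi|^2\le CD^{\lceil K\rceil-1}W^2$. The claim on $\Psi$ then follows from (R).

Let $X_r$ be the component of $(1-\Pi)\sigma_{z_r}$ of harmonic degree at most $K$. Then $\mathcal K^\perp-\sum_{\ell>K}\mathcal K_\ell$ is the Gram matrix of the $X_r$. We have

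$$
|X_r|^2=\sum_{\ell\le K}B_\ell\,\sup_v\,(T_\ell v)(u_r)^2 ,
$$

where $v$ ranges over unit vectors orthogonal to the eigenvectors with $\kappa\le K$. Lemma 6 with $I=\lfloor K\rfloor+1$, together with (12), gives $|X_r|^2\prec D^{-1}$. By (R), the expected norm of their Gram matrix is at most

$$
CnD^{-\lfloor K\rfloor-1}+D^{-1+o(1)}\to0 .\qquad\square
$$

## 6 Separated regimes

### 6.1 Thresholds: proof of Theorem 2

Write $h=h_{Y,i}$, and let $h'$ be the function with the same $Y$ and radial part $e_i'$ from (9). Then $\|h-h'\|\to0$ and $\|Th'\|^2\le CD^{-\kappa}$.

If $\kappa=\infty$, then $Th'=0$. Every student is then orthogonal to $h'$, which proves (a) and (c). Assume from now on that $\kappa<\infty$, and take $K=\kappa$ in Lemma 7(i). By Cauchy–Schwarz and Markov's inequality, uniformly in $w$,

$$
\langle h',\lambda\rangle^2\le|w|^2\,\frac1N\sum_r(Th')(F_r)^2=|w|^2\,O_{\mathbb P}(D^{-\kappa}). \tag{13}
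$$

**(a)** Lemma 7(i), applied to the weights, gives $\|\lambda\|^2\ge\gamma|w|^2/(2N)$. Combining this with (13) yields $\langle h',\lambda\rangle^2\le O_{\mathbb P}(N/D^\kappa)\|\lambda\|^2$. Replacing $h'$ by $h$ changes the scalar product by $o(1)\|\lambda\|$.

**(b)** We use Maurey's sampling argument. Let $J$ be the block containing $i$. Let $h''$ be the spectral projection of $h$ on that block, so that $\|h-h''\|\to0$. Put $\varphi=T^{-1}h''$, with the inverse taken on the block. Theorem 5 and Lemma 6 give $|\varphi(z)|\le CD^{\kappa/2}|Y(\omega)|W$.

The student $N^{-1}\sum_r\varphi(F_r)\sigma_{F_r}$ has mean $h''$. Its variance is at most

$$
\frac1N\,\mathbb E\big[\varphi(z)^2\|\sigma_z\|^2\big]\le \frac{CD^\kappa}N\to0 .
$$

**(c)** Now let $\mathcal K$ be the Gram matrix at the training inputs, and put $Z(z)=(\sigma_{x^m}(z))_{m\le P}$. Condition on inputs for which $\mathcal K\succeq\gamma/2$ and all $|u|\le1$. The vector $\mathcal K^{-1/2}Z(z)$ is isotropic, with squared norm $\prec P$. By (R), with probability tending to 1,

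$$
\frac1N\sum_rZ(F_r)Z(F_r)^\top\succeq\frac\gamma4 .
$$

A minimizer lies in the row space of the feature matrix, because an orthogonal component would only increase the penalty. Hence $\sum_m\lambda(x^m)^2\ge\gamma|w|^2/4$. Inserting this in (13) proves (c). $\square$

### 6.2 Proof of Theorem 3 for $N<P$

Apply Lemma 7 to the weights. Let $f_0=(\langle f,\psi_k\rangle)_k$, and put $\tilde w=w/\sqrt N$.

**Reduction to the population problem.** Condition on weights for which $\mathcal K\succeq\gamma/2$ and all $|u_r|\le1$. The entries of $X(x)=\mathcal K^{-1/2}(\sigma_{F_r}(x))_r$ form an orthonormal basis of the span of the features, and $|X|^2\prec N$. In this basis, $\lambda^\star$ has coordinates

$$
\Big(\frac1P\sum_mX(x^m)X(x^m)^\top+\frac{\zeta N}P\mathcal K^{-1}\Big)^{-1}\frac1P\sum_my^mX(x^m).
$$

The inverted matrix is $1+o(1)$ by (R). The vector has mean $\mathbb E[fX]$ and total variance $O(N/P)$. So $\lambda^\star$ is within $o(1)$ of the orthogonal projection of $f$ on the span of the features.

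**The population problem.** Splitting along $\Pi$ gives

$$
\|f-\lambda\|^2=|f_0-\eta\Psi^\top\tilde w|^2+\|(1-\Pi)f\|^2-2\,b\cdot\tilde w+\tilde w^\top\mathcal K^\perp\tilde w,
$$

where $b_r=(T(1-\Pi)f)(F_r)$. By (12), $\mathbb E|b|^2\to0$. Lemma 7(ii) therefore shows that, uniformly in $\tilde w$,

$$
\|f-\lambda\|^2=(1+o(1))\Big[|f_0-\eta\Psi^\top\tilde w|^2+\gamma|\tilde w|^2+\|(1-\Pi)f\|^2\Big]+o(1). \tag{14}
$$

The minimum of the bracket is

$$
f_0^\top\big(1+\eta\Psi^\top\Psi\eta/\gamma\big)^{-1}f_0+\|(1-\Pi)f\|^2 .
$$

Since $\Psi^\top\Psi/N=1+o(1)$, this equals $\langle f,(1+NT^2/\gamma)^{-1}f\rangle+o(1)$. Equation (11) gives the claimed error.

If $K$ is not an integer, the minimum is $\|(1-\Pi)f\|^2+o(1)$. The first two terms of the bracket in (14) then vanish asymptotically at the optimum. This gives $\|\lambda^\star-\Pi f\|\to0$, and Theorem 5 identifies the limit of $\Pi$. $\square$

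### 6.3 Proof of Theorem 3 for $P<N$

Now apply Lemma 7 to the training inputs, and let $\mathbf y=(y^m)_m$. Comparison with $w=0$ gives $\zeta|w^\star|^2\le|\mathbf y|^2=O_{\mathbb P}(P)$.

**High modes.** The vectors $X_r=(1-\Pi)\sigma_{F_r}$ satisfy $|X_r|^2\prec1$. By (R) and (12), their empirical second moment has expected norm at most $CD^{-\lfloor K\rfloor-1}+D^{o(1)}/N$, which is $o(1/P)$. Hence

$$
\|(1-\Pi)\lambda^\star\|^2\le\|\hat\Sigma\|\,|w^\star|^2\to0 .
$$

**Low modes.** Condition on inputs for which all $|u|\le1$ and the conclusions of Lemma 7(ii) hold. Decompose

$$
Z(z)=\Psi\eta\,\xi(z)+Z^\perp(z),\qquad Z^\perp_m=(1-\Pi)\sigma_{x^m}.
$$

The vector $(\xi,Z^\perp/\sqrt\gamma)$ has second moment $\operatorname{diag}(1,\mathcal K^\perp/\gamma)=1+o(1)$. Its squared norm is $\prec P$, because $|Z|^2\prec P$ and $|\Psi\eta\xi(z)|^2\le2P\|\sigma_z\|^2$.

Let $\mathbf B$ have columns $N^{-1/2}(\xi(F_r),Z^\perp(F_r)/\sqrt\gamma)$. By (R), $\mathbf B\mathbf B^\top=1+o(1)$.

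The minimizer lies in the row space of $\mathbf B$, which we parametrize by $(\mathbf p,\mathbf q)=\mathbf Bw$. In these variables, $\Pi\lambda$ has coordinates $\eta\mathbf p$. The training objective is $(1+o(1))\Phi$, uniformly, where

$$
\Phi(\mathbf p,\mathbf q)=|\mathbf y-\Psi\eta\mathbf p-\sqrt\gamma\,\mathbf q|^2+\zeta\big(|\mathbf p|^2+|\mathbf q|^2\big).
$$

The true minimizer therefore exceeds $\min\Phi$ by $o(P)$. If $(\delta\mathbf p,\delta\mathbf q)$ is its difference from the minimizer of $\Phi$, this says

$$
|\Psi\eta\,\delta\mathbf p+\sqrt\gamma\,\delta\mathbf q|^2+\zeta\big(|\delta\mathbf p|^2+|\delta\mathbf q|^2\big)=o(P).
$$

It follows that $|\Psi\eta\,\delta\mathbf p|^2=o(P)$, and hence $|\eta\,\delta\mathbf p|\to0$.

Minimizing $\Phi$ first over $\mathbf q$ and then over $\mathbf p$ gives

$$
\eta\mathbf p=\Big(\frac{\Psi^\top\Psi}P+\frac{\gamma+\zeta}P\,\eta^{-2}\Big)^{-1}\frac{\Psi^\top\mathbf y}P .
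$$

Without conditioning, the vector $\Psi^\top\mathbf y/P$ has mean $f_0$ and total variance $O(D^{\lceil K\rceil-1}/P)\to0$. Combining the high and low modes, we obtain in $L^2$

$$
f-\lambda^\star=\Big(1+\frac{PT^2}{\gamma+\zeta}\Big)^{-1}f+o(1).
$$

Equation (11) completes the proof. $\square$

## 7 Which staircases occur

**A cubic teacher without a cubic coefficient.** Take $\sigma(t)=\operatorname{sgn}(t)\mathbf 1_{|t|>1}$, and let $\phi$ be the Gaussian density. The even coefficients vanish, and $\mu_k=2\phi(1)\mathrm{He}_{k-1}(1)$ for odd $k$. Thus $\mu_3=\mu_4=0$ and $\mu_5=-4\phi(1)$.

For the target $f=\nu_3$, with $N/D^4\to\alpha$ and $P\ge D^\delta N$, Corollary 4 gives

$$
\epsilon_g\to\frac{\gamma}{\gamma+8\phi(1)^2\alpha}\approx\frac1{1+5.64\,\alpha},\qquad \gamma=\mathbb P(|G|>1)-4\phi(1)^2 .
$$

The polynomial student of [1] predicts error 1 at every size. On their cubic classification task it predicts error $1/2$. In the separated regimes, the true classification error tends to 0 for every non-integer $K\in(4,9)$.

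The effect comes entirely from the norms of the weights. If the $F_r$ are rescaled to have norm $\sqrt D$, then $u=0$ in (5), and every neuron is exactly orthogonal to $\nu_3$.

**Adding a constant moves a quadratic step.** For $\sigma=\mathrm{ReLU}+c$, we have $\mu_0(u)=c+\phi(0)e^u$. So $\Delta_{0,1}=c+\phi(0)$, $\Delta_{0,2}=c\,\phi(0)$, and all later determinants vanish. The target $(|x|^2-D)/\sqrt{2D}$ spans $V_{0,1}$, and its exponent is

$$
\kappa(0,1)=\begin{cases}\infty& c=0,\\ 1& c=-\phi(0),\\ 2&\text{otherwise.}\end{cases}
$$

The centered ReLU therefore approximates this quadratic polynomial at any width $\gg D$.

**How early a mode can be learned.** Since $\kappa(\ell,i)\ge\ell+i$, a mode with exponent below $K$ has degree at most $2\lfloor K\rfloor$. This bound is attained. If the first nonzero even coefficient is $\mu_{2j}$, then $V_{0,j}$ has degree $2j$ and exponent $j$.

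Every such gain has a cost. Within a finite block, (2) is the average of the degrees $\ell+2i$. Hence, for every $s$,

$$
\sum_{i<s}\kappa(\ell,i)\ \ge\ \sum_{i<s}(\ell+2i), \tag{15}
$$

with equality exactly when $\Delta_{\ell,s}\ne0$. No activation can advance a radial mode without delaying a lower one of the same harmonic degree. Appendix A shows that, at a given $\ell$, every finite initial pattern of blocks occurs for some activation.

## 8 Conclusions and perspectives

In the Gaussian RFM, the condition $\mu_\ell\ne0$ decides whether the degree-$\ell$ teacher is learned at size $D^\ell$. It does not decide whether the teacher is learned at some larger polynomial size. The exact exponent is $\ell+j_\ell$, and formula (2) extends it to the whole Laguerre–harmonic basis. No training procedure for the readout can improve the width threshold.

Three questions remain open.

- We have not computed the error near the interpolation peak $N\asymp P$.
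- We have not computed the curve at integer $K$ with $\mu_K\ne0$. At such a step, our upper bound on the sample size matches the lower bound only up to a factor $D^\delta$, with $\delta>0$ arbitrary. We expect the Marchenko–Pastur terms of [1, 5] to combine there with the matrices $A_J$.
- Our lower bounds concern the real-valued output. They do not exclude that its sign becomes informative earlier.

## Appendix A. Hankel blocks

Define a linear functional on polynomials by $\Lambda(t^b)=\mu_\ell^{(b)}(0)$. Then $\Delta_{\ell,k}$ is the determinant of the bilinear form $\Lambda(rr')$ on polynomials of degree less than $k$.

*Proof of Lemma 1.* If $s$ is normal, the equations $\Lambda(t^bq_s)=0$ for $b<s$ have a unique monic solution of degree $s$. Let $b_*\ge s$ be the first $b$ with $\Lambda(t^bq_s)\ne0$. This is the order of vanishing of $q_s(\partial_u)\mu_\ell$ at 0.

For $s<k\le b_*$, the polynomial $q_s$ lies in the kernel of the form, so $\Delta_{\ell,k}=0$. If $b_*=\infty$, there is no further normal index, and $q_s(\partial_u)\mu_\ell\equiv0$ by analyticity.

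Otherwise take $k=b_*+1$, with the basis

$$
1,\ t,\ \dots,\ t^{s-1},\quad q_s,\ tq_s,\ \dots,\ t^{b_*-s}q_s .
$$

The two groups are orthogonal for the form, and the first is nondegenerate. In the second, $\Lambda(t^{b+b'}q_s^2)$ vanishes for $b+b'<b_*-s$, and it equals $\Lambda(t^{b_*}q_s)\neq0$ for $b+b'=b_*-s$. This part is therefore nondegenerate too. Hence $s'=b_*+1$. $\square$

*Realizing a pattern.* Suppose the moments of $\Lambda$ up to order $2s-1$ are given and $s$ is normal. They determine $q_s$. For $b\ge s$, the quantity $\Lambda(t^bq_s)$ contains the new moment $\Lambda(t^{b+s})$ with coefficient 1. We can therefore prescribe $b_*=s'-1$ for any $s'>s$, choose the remaining moments up to order $2s'-1$ freely, and repeat.

By (1), the moments are related to $\mu_\ell,\mu_{\ell+2},\dots$ by a unit triangular map. Any finite list of moments is thus obtained by adding a polynomial to a given admissible activation.

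## Appendix B. Proof of Lemma 6

Write $v=\sum_iv_ie_i$, so that $T_\ell v=\sum_iv_i\mu_{\ell+2i}(u)/\sqrt{c_i}$. By (8) and Cauchy–Schwarz, the terms with $i\ge I$ sum to at most $CD^{-I/2}\|v\|W$ in absolute value.

Expand the finitely many other terms to order $I-1$ in $u=a/\sqrt{2D}$. Since $c_i\ge1$, the remainder satisfies the same bound. Thus

$$
T_\ell v=r(a)+O\big(D^{-I/2}\|v\|W\big),\qquad\deg r<I .
$$

It follows that $\|r\|\le\|T_\ell v\|+CD^{-I/2}\|v\|$. The Gram matrix of $1,a,\dots,a^{I-1}$ converges to a positive definite matrix, so $|r(a)|\le C\|r\|W$. This proves the bound.

For a normalized eigenfunction $\psi$ with eigenvalue $\eta_{\ell,i}$, apply it to $v=\psi/\eta_{\ell,i}$ with $I>\kappa(\ell,i)$. $\square$

## Appendix C. Proof of Corollary 4(ii)

Write $\nu=\nu_\ell$. Given $x$, the gradient $\nabla\nu$ is a centered Gaussian vector in $\theta$. Its covariance $\Sigma(x)$ has diagonal entries $O(D^{-1})$ and off-diagonal entries $O(D^{-2})$, in $L^2$.

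The trace of $\Sigma(x)$ is $\ell$ times the average of $\prod_{\alpha\in S}x_\alpha^2$ over $|S|=\ell-1$, so it tends to $\ell$ in $L^2$. The conditional variance of $|\nabla\nu|^2$ is $2\|\Sigma\|_F^2$, which has mean $O(1/D)$. Therefore $\||\nabla\nu|^2-\ell\|\to0$ in probability over $\theta$. By Gaussian hypercontractivity, the same holds in $L^4$, and all moments of $\nu$ are bounded.

We now use the gradient argument of [16]. Let $\mathsf N=x\cdot\nabla-\nabla^2$, whose eigenvalues are the Hermite degrees. Since $\nu$ is harmonic and homogeneous,

$$
(\mathsf N-k\ell)\,\mathrm{He}_k(\nu)=\mathrm{He}_k''(\nu)\big(\ell-|\nabla\nu|^2\big),\qquad \nabla^2\mathrm{He}_k(\nu)=\mathrm{He}_k''(\nu)\,|\nabla\nu|^2 .
$$

The first identity shows that $\mathrm{He}_k(\nu)$ is within $o(1)$ of Hermite degree $k\ell$. In particular, $\mathbb E\,\mathrm{He}_k(\nu)\to0$ for $k\ge1$, so $\nu$ converges to a standard Gaussian with all its moments.

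The second identity shows that $\|\nabla^2\mathrm{He}_k(\nu)\|$ is bounded. For $i\ge1$ we have

$$
\nabla^2h_{Y,i}=\sqrt{c_i/c_{i-1}}\;h_{Y,i-1},\qquad c_i/c_{i-1}\ge2D .
$$

So the components of $\mathrm{He}_k(\nu)$ with $i\ge1$ have total norm $O(D^{-1/2})$. Thus $\mathrm{He}_k(\nu)$ is within $o(1)$ of $V_{k\ell,0}$.

The Hermite series of the sign function has only odd terms, and it begins with $\sqrt{2/\pi}\,\mathrm{He}_1$. By the Gaussian limit of $\nu$, a fixed truncation approximates $\operatorname{sgn}\nu$ in $L^2$ to any prescribed accuracy, for large $D$. For $k\ge3$ we have $\kappa(k\ell,0)\ge3\ell>K$, while $\kappa(\ell,0)<K$. Theorem 3 therefore gives

$$
\big\|\lambda^\star-\sqrt{2/\pi}\,\nu\big\|\to0 .
$$

The limiting law of $\nu$ has no atom at 0, so $\mathbb P_x(\operatorname{sgn}\lambda^\star\ne\operatorname{sgn}\nu)\to0$. $\square$
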